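# Exact error exponents for the number of classes in the stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponential rate at which the posterior in a planted multi-section model discards a wrong number of classes. This is also the best rate that any test can attain. For one class against two and diverging degrees, we give an explicit formula for the rate at every finite signal-to-noise ratio. The formula also covers the classical problem of detecting two communities against an Erdős–Rényi graph of the same density. It rests on a proof that the moments of order $s\in[1/2,1]$ of the Sherrington–Kirkpatrick partition function are replica symmetric at all temperatures.

For bounded degrees and any two numbers of classes, we show that counting edges attains the optimal rate if and only if the logarithmic mean of the two average degrees is at most a weak recovery threshold. For strong signals we expand the logarithm of the error probability, with a remainder of order $\log n$ in the dense phase.

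## 1. Testing for communities in random graphs

Before a network is divided into communities, one has to decide how many there are, and whether there are any. The stochastic block model (SBM) of Holland et al. (1983) turns this into a testing problem, which a Bayesian settles with posterior odds.

Van Waaij and Kleijn (2020) give frequentist guarantees for this test when the edge probabilities are known and the number of classes is not. They bound its errors by sums of Hellinger affinities over labellings. These bounds are exponentially small for strong signals, but they are void for weak ones and come without lower bounds. We ask:

> At what exponential rate does the posterior odds test actually fail, and when does it improve on counting the edges?

The second half of the question arises because their models share the same edge probabilities, and therefore differ in density.

Most work on the number of classes concerns consistency; see for instance Geng et al. (2019) and Jin et al. (2023). Papamichalis and Ruane (2026) locate thresholds at which marginal likelihoods begin to favour community structure.

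More is known about testing against an Erdős–Rényi graph of equal density. Below the weak recovery threshold, optimal powers are found by Banerjee and Ma (2017) and Mossel, Sly and Sohn (2024). Above it, the latter authors show that the errors are exponentially small along a subsequence, without identifying the rate. The mutual information formula of Deshpande et al. (2017) gives the typical size of the log-likelihood ratio under the SBM, whereas error exponents depend on its large deviations. Papamichalis et al. (2026) compute a Chernoff exponent for an alternative with known labels. We know of no earlier computation of the exponent with unknown labels.

Our main external tool is the Parisi formula for fractional moments of Talagrand (2007), an infimum over functions. Physicists predict that it reduces to a scalar, replica symmetric formula when the order of the moment is not too small (Kondor 1983; Penney et al. 1993). We prove this for all orders in $[1/2,1]$, which turns out to be the range that the testing problem needs.

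**Outline of the results.** Section 2 reduces test errors and misplaced posterior mass to a single quantity. Section 3 contains the main result, the formula for one class against two. Section 4 gives the exact condition under which counting edges is optimal at bounded degree, and Section 5 treats strong signals. Cited results are stated in Appendix A, and the supporting proofs are in Appendices B to D.

Throughout, the numbers of classes are fixed and the classes have equal sizes. At bounded degree and intermediate signal strength we show that the exponent of the edge count is exceeded along a subsequence, but we do not determine the true exponent there.

## 2. The planted multi-section model

Fix a finite set $\mathcal L$ of positive integers, and let $n$ run through the multiples of their product. For $j\in\mathcal L$, let $\Theta_{n,j}$ consist of the vectors in $\{1,\dots,j\}^n$ that use every label $n/j$ times. Under $P_\theta$ the edges of the graph $X$ are independent. They occur with probability $p=p_n\in(0,1)$ between equal labels and $q=q_n\in(0,1)$ between different labels. In particular, one class corresponds to the Erdős–Rényi graph $G(n,p)$.

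Following van Waaij and Kleijn, we speak of the *dense*, *Chernoff–Hellinger* and *Kesten–Stigum* phases when $p$ and $q$ are of order $1$, $(\log n)/n$ and $1/n$, respectively.

We use their hierarchical prior, under which $j$ is uniform on $\mathcal L$ and, given $j$, $\theta$ is uniform on $\Theta_{n,j}$. Write
$$M_j=\frac1{|\Theta_{n,j}|}\sum_{\theta\in\Theta_{n,j}}P_\theta,\qquad R_n(k,\ell)=\sum_x\min\{M_k(x),M_\ell(x)\}.$$
The posterior odds of $\ell$ against $k$ classes are $F_n=M_\ell(X)/M_k(X)$.

**Proposition 2.1.** *Let $k\ne\ell$, $\theta\in\Theta_{n,k}$ and $\eta\in\Theta_{n,\ell}$. Then*
$$P_\theta(F_n>1)+P_\eta(F_n\le1)=R_n(k,\ell),$$
*and no test has a smaller sum of worst-case errors. Moreover,*
$$\tfrac12\max_{\ell\ne k}R_n(k,\ell)\le P_\theta\Pi(\Theta_{n,k}^c\mid X)\le\sum_{\ell\ne k}R_n(k,\ell).$$

*Proof.* Vertex permutations act transitively on $\Theta_{n,k}$, so a permutation invariant statistic has the same law under $P_\theta$ as under $M_k$. This gives the identity. Optimality follows from the Neyman–Pearson lemma for $M_k$ against $M_\ell$.

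With $S=\sum_{\ell\ne k}M_\ell$, the expected posterior mass equals $\sum_xM_kS/(M_k+S)$. Each term lies between $\frac12\min\{M_k,S\}$ and $\min\{M_k,S\}$. □

## 3. One class or two

Let $G$ be standard normal. For $\lambda>0$ define
$$f(s,y)=\frac{\lambda s(1-s)y^2}{4}-\frac{\lambda sy}{2}+\log E\cosh^s\big(\sqrt{\lambda y}\,G\big),$$
and for $\kappa\in\{0,1\}$ define
$$\mathcal E_\kappa(\lambda)=\max_{1/2\le s\le1,\ 0\le y\le1}\Big\{\frac{\kappa\lambda s(1-s)}4-f(s,y)\Big\}.$$
Let $N_1=G(n,p)=M_1$, and let $N_0=G(n,(p+q)/2)$ be the null model of matched density.

**Theorem 3.1.** *Suppose that*
$$np(1-p)\to\infty\quad\text{and}\quad\frac{n(p-q)^2}{4p(1-p)}\to\lambda\in(0,\infty).\tag{3.1}$$
*Then, for $\kappa\in\{0,1\}$,*
$$-\frac1n\log\sum_x\min\{N_\kappa(x),M_2(x)\}\longrightarrow\mathcal E_\kappa(\lambda).$$
*In particular, $R_n(1,2)=\exp(-n\mathcal E_1(\lambda)+o(n))$. We have $\mathcal E_\kappa(\lambda)=\kappa\lambda/16$ for $\lambda\le1$, and $\mathcal E_\kappa(\lambda)>\kappa\lambda/16$ for $\lambda>1$.*

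The proof goes through the Sherrington–Kirkpatrick model. With independent standard normal $g_{ij}$, put
$$Z_n=2^{-n}\sum_{\sigma\in\{\pm1\}^n}\exp\Big(\sqrt{\lambda/n}\sum_{i<j}g_{ij}\sigma_i\sigma_j\Big),\qquad \varphi(s)=\lim_{n\to\infty}\frac1n\log EZ_n^s-\frac{\lambda s}4 .$$
The limit exists on $[0,1]$ by Appendix A. The function $\varphi$ is convex and vanishes at $0$ and $1$.

**Theorem 3.2.** *For every $\lambda>0$ and $s\in[1/2,1]$,*
$$\varphi(s)=\min_{0\le y\le1}f(s,y).$$
*If $\lambda\le1$, then $\varphi=0$ on $[0,1]$. If $\lambda>1$ and $s\in[1/2,1)$, the minimum is negative and is attained in $(0,1)$.*

**Proposition 3.3.** *Under (3.1), for $s\in[0,1]$,*
$$\frac1n\log\sum_xN_\kappa(x)^{1-s}M_2(x)^s\longrightarrow\psi(s):=\varphi(s)-\frac{\kappa\lambda s(1-s)}4 .$$

Both statements are proved in Appendix B.

*Proof of Theorem 3.1.* We first find $s_*\in[1/2,1)$ at which $\psi$ is differentiable with derivative zero. If $\lambda\le1$, take $s_*=1/2$.

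Let $\lambda>1$, and let $y>0$ minimise $f(1/2,\cdot)$. With $Y=\sqrt{\lambda y}\,G$, Lemma D.2 gives
$$\partial_sf(1/2,y)=-\frac{\lambda y}2+\frac{E[\cosh^{1/2}(Y)\log\cosh Y]}{E\cosh^{1/2}(Y)}<0 .$$
On $[1/2,1]$ we have $\varphi\le f(\cdot,y)$, with equality at $1/2$. So $\psi$ decreases strictly just to the right of $1/2$. It is continuous on $[1/2,1]$, and $\psi(1/2)<0=\psi(1)$. Hence it attains its minimum at some $s_*\in(1/2,1)$.

By Theorem 3.2, a smooth function touches the convex function $\psi$ from above at $s_*$. Therefore $\psi$ is differentiable there, and $\psi'(s_*)=0$.

In both cases $\psi(s_*)=-\mathcal E_\kappa(\lambda)$. The comparisons with $\kappa\lambda/16$ follow from $\psi(1/2)=\varphi(1/2)-\kappa\lambda/16$.

Now let $\Lambda=\log(M_2/N_\kappa)$, and let $Q$ be the probability measure proportional to $N_\kappa^{1-s_*}M_2^{s_*}$. Then
$$n^{-1}\log Qe^{t\Lambda}\to\psi(s_*+t)-\psi(s_*),$$
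and the limit is $o(|t|)$ as $t\to0$. By Markov's inequality, $\Lambda/n\to0$ in $Q$-probability. The theorem follows on summing
$$e^{-|\Lambda|}N_\kappa^{1-s_*}M_2^{s_*}\le\min\{N_\kappa,M_2\}\le N_\kappa^{1-s_*}M_2^{s_*}.\qquad\square$$

### 3.1 Examples: diverging degrees

**Example 3.4** *(Counting edges).* Consider the test that compares the number of edges with the midpoint of its expectations under $M_1$ and $M_2$. An error requires a deviation of $n^2|p-q|/8$, and the variance is asymptotic to $n^2p(1-p)/2$. By moderate deviations for Bernoulli sums, this test has exponent $\lambda/16$. So it matches the posterior odds test exactly when $\lambda\le1$. □

**Example 3.5** *(Comparison with the union bound).* Under (3.1), Proposition 3.1 of van Waaij and Kleijn gives the exponent $\lambda/8-\log2$, which is positive only for $\lambda>8\log2$. The true exponent $\mathcal E_1(\lambda)$ is positive for every $\lambda>0$. Its behaviour for large $\lambda$ is given in Example 5.2. □

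## 4. Posterior odds and the number of edges

In this section $p=c/n$ and $q=d/n$, with fixed positive $c\ne d$, and $k<\ell$. The limiting average degree with $j$ classes is $m_j=d+(c-d)/j$. Define the logarithmic mean $m$ and the rate $I$ by
$$m=\frac{m_k-m_\ell}{\log m_k-\log m_\ell},\qquad I=\frac12\Big(m\log\frac m{m_k}-m+m_k\Big).$$
The value of $I$ is unchanged when $m_k$ is replaced by $m_\ell$.

For $j\ge2$, let $T_j$ be the average degree at which weak recovery of $j$ classes becomes possible, when the ratio of the edge probabilities is held at $c/d$. In particular,
$$T_2=\Big(\frac{c+d}{c-d}\Big)^2$$
(Mossel, Neeman and Sly 2015, 2018; Massoulié 2014).

**Theorem 4.1.** *The test that compares the number of edges with $nm/2$ has errors $O(e^{-nI})$. Let $T=T_k$ if $k\ge2$, and $T=T_\ell$ if $k=1$. Then*
$$\frac1n\log R_n(k,\ell)\to-I\quad\text{if and only if}\quad m\le T.$$
*If $m>T$, then $\liminf_n n^{-1}\log R_n(k,\ell)<-I$.*

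*Proof.* For $j\in\{k,\ell\}$ put $t_j=m/m_j$. Let $\tilde M_j(x)$ be the probability mass function proportional to $t_j^{|x|}M_j(x)$, where $|x|$ is the number of edges.

The normalising constant $P_\theta t_j^{|X|}=\exp(n(m-m_j)/2+O(1))$ does not depend on $\theta\in\Theta_{n,j}$. So $\tilde M_j$ is again a model with $j$ equal classes. Its edge probabilities are $t_jc/n+O(n^{-2})$ and $t_jd/n+O(n^{-2})$, so its limiting average degree is $m$. Moreover,
$$M_j(x)=e^{-nI+O(1)}\,t_j^{\,nm/2-|x|}\,\tilde M_j(x).\tag{4.1}$$
On the event that the edge count errs under $M_j$, the power of $t_j$ is at most one. This proves the first assertion.

Let $\Lambda=\log(\tilde M_\ell/\tilde M_k)$. By Lemmas C.1 and C.3, the divergence $\mathrm{KL}(\tilde M_k\|\tilde M_\ell)=-\tilde M_k\Lambda$ is $o(n)$ if and only if $m\le T$.

Suppose $m\le T$. By the concentration bound (C.1), both $\Lambda/n$ and $|X|/n-m/2$ tend to zero in $\tilde M_k$-probability. Summing $\min\{M_k,M_\ell\}$ over the event where both are small, and using (4.1), gives $R_n(k,\ell)\ge e^{-nI-o(n)}$.

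Suppose $m>T$. Then $\tilde M_k\Lambda\le-\varepsilon n$ along a subsequence, for some $\varepsilon>0$. Along this subsequence, (C.1) gives
$$\log\sum_x\tilde M_k^{1-t}\tilde M_\ell^{\,t}\le-\varepsilon nt+Cnt^2,\qquad 0\le t\le1 .$$
The left side is convex in $t$ and vanishes at $t=1$. So for each fixed $t\in(0,1)$ it is at most $-\varepsilon'n$, for some $\varepsilon'>0$.

Choose $s\in(0,1)$ with $m=m_k^{1-s}m_\ell^s$, so that $t_k^{1-s}t_\ell^s=1$. By (4.1),
$$R_n(k,\ell)\le\sum_xM_k^{1-s}M_\ell^s=e^{-nI+O(1)}\sum_x\tilde M_k^{1-s}\tilde M_\ell^{s}\le e^{-n(I+\varepsilon')+O(1)}.\qquad\square$$

### 4.1 Examples: the Kesten–Stigum phase

The edge count errs on graphs of average degree about $m$, which are atypical under both hypotheses. What matters is whether classes are visible in those graphs.

**Example 4.2** *(Unrecoverable classes can help).* Take $(k,\ell)=(1,2)$, $c=4$ and $d=1$. Then $m_2=2.5<T_2=25/9<m\approx3.19$. The two classes cannot be weakly recovered. Nevertheless, along a subsequence, posterior odds improve on the exponent of the edge count. □

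**Example 4.3** *(Recoverable classes need not help).* Take $(k,\ell)=(2,3)$, $c=4.5$ and $d=1$. Then $m\approx2.447<T_2\approx2.469<m_2=2.75$. The two classes can be weakly recovered, yet no test improves on the exponent of the edge count. □

## 5. Strong signals

Let $k<\ell$. Let $\mathcal T$ be the polytope of non-negative $k\times\ell$ matrices with row sums $1/k$ and column sums $1/\ell$. Put
$$\omega=\max_{z\in\mathcal T}\|z\|^2,\qquad\text{where }\|z\|^2=\sum_{a,a'}z_{aa'}^2 .$$
Then $\omega\le1/\ell$. Let $h$ be the largest Shannon entropy $H(z)$ of a maximiser. Define
$$g(s)=-\log\big(p^{1-s}q^s+(1-p)^{1-s}(1-q)^s\big),\qquad b=g(1/2),$$
$$A_n(s)=\frac{n^2}2\Big[\Big(\frac1k-\omega\Big)g(s)+\Big(\frac1\ell-\omega\Big)g(1-s)\Big],$$
$$\Psi_n(s)=A_n(s)-n\big[h-(1-s)\log k-s\log\ell\big].$$
Finally, let $\delta=\operatorname{logit}q-\operatorname{logit}p$.

**Theorem 5.1.** *For every $K>0$ there is $C=C(k,\ell,K)$ such that, if $|\delta|\le K$ and $nb\ge C$,*
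$$\Big|\log R_n(k,\ell)+\max_{0\le s\le1}\Psi_n(s)\Big|\le C\big(\log n+ne^{-nb/C}\big).$$

*Proof.* The quantity $g(s)$ is the convexity gap of $t\mapsto\log(1+e^t)$ between $\operatorname{logit}p$ and $\operatorname{logit}q$. The second derivative of this function varies there by a factor of at most $e^K$. Hence $g(s)\asymp s(1-s)b$.

For large $nb$, it follows that the maximiser $s$ of the concave function $\Psi_n$ lies in $[1/C,1-1/C]$. We fix this $s$. It satisfies $-A_n'(s)=n\log(\ell/k)$.

For $\theta\in\Theta_{n,k}$ and $\eta\in\Theta_{n,\ell}$, let $z\in\mathcal T$ be the empirical distribution of the pairs $(\theta_i,\eta_i)$. The numbers of vertex pairs that share a class only under $\theta$, and only under $\eta$, are
$$D_1=\frac{n^2}2\Big(\frac1k-\|z\|^2\Big),\qquad D_2=\frac{n^2}2\Big(\frac1\ell-\|z\|^2\Big).$$
By independence, $\sum_xP_\theta^{1-s}P_\eta^s=e^{-D_1g(s)-D_2g(1-s)}$.

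*Upper bound.* We have
$$R_n(k,\ell)\le\sum_xM_k^{1-s}M_\ell^s\le|\Theta_{n,k}|^{s-1}|\Theta_{n,\ell}|^{-s}\sum_{\theta,\eta}e^{-D_1g(s)-D_2g(1-s)}.$$
There are at most $(n+1)^{k\ell}$ matrices $z$, each arising from at most $e^{nH(z)}$ pairs. Also $|\Theta_{n,j}|\ge j^n(n+1)^{-j}$. Thus
$$\log R_n(k,\ell)\le-\Psi_n(s)+C\log n+n\max_{z\in\mathcal T}\Big\{H(z)-h-\frac{nb}C(\omega-\|z\|^2)\Big\}.\tag{5.1}$$

Let $\varepsilon$ be the distance from $z$ to the set of maximisers. Write $z=\sum_it_iz_i$ as a convex combination of the vertices of $\mathcal T$, with $t_1$ the largest weight. Then
$$\omega-\|z\|^2=\sum_it_i(\omega-\|z_i\|^2)+\sum_{i<j}t_it_j\|z_i-z_j\|^2\ge\varepsilon/C.$$
Indeed, if $z_1$ is a maximiser, the second sum is at least a constant times $1-t_1$. Otherwise the first sum is at least a constant.

Also $H(z)-h\le C\varepsilon\log(C/\varepsilon)$. Maximising over $\varepsilon$ bounds the maximum in (5.1) by $Ce^{-nb/C}$.

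*Lower bound.* Take a maximiser $z$ with entropy $h$. By strict convexity it is a vertex of $\mathcal T$, so $k\ell z$ is an integer matrix. Let $J$ be the set of pairs $\mu=(\theta,\eta)$ with empirical distribution $z$. Then $\log|J|\ge nh-C\log n$.

For $\mu\in J$, let $Q_\mu=e^{A_n(s)}P_\theta^{1-s}P_\eta^s$, a product probability measure, and put $W=\sum_{\mu\in J}Q_\mu$. We use the identity
$$R_n(k,\ell)=\sum_{\mu\in J}Q_\mu\Big[\frac{\min\{M_k,M_\ell\}}W\Big].\tag{5.2}$$

Under $Q_\mu$, the variable $\Lambda=\log(P_\eta/P_\theta)$ has mean $-A_n'(s)=n\log(\ell/k)$. Up to an additive constant, it is $\delta$ times a sum of at most $\binom n2$ independent Bernoulli variables. The mode of such a sum is within one of its mean (Darroch 1964). So $|\Lambda-n\log(\ell/k)|\le K$ with probability at least $n^{-2}$. On this event,
$$\min\{M_k,M_\ell\}\ge\min\{k^{-n}P_\theta,\ell^{-n}P_\eta\}\ge e^{-K-A_n(s)}k^{-n(1-s)}\ell^{-ns}Q_\mu .\tag{5.3}$$

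It remains to compare $W$ with $Q_\mu$. Regard $\mu$ as a labelling with $r=k\ell$ labels. Its non-empty classes have at least $n/r$ vertices.

Given $\mu'\in J$, choose a most frequent $\mu'$-label in each class of $\mu$. Let $w$ be the number of vertices that do not carry the label chosen for their class. Then at least $wn/(2r)$ vertex pairs share a class under $\mu$ but not under $\mu'$.

For each such pair, the log-odds under $Q_\mu$ and $Q_{\mu'}$ differ by at least $\min\{s,1-s\}|\delta|$. Its Hellinger affinity is therefore at most $e^{-b/C}$. Summing over the chosen labels and the exceptional vertices gives
$$Q_\mu\sqrt{W/Q_\mu}\le\sum_{\mu'\in J}\sum_x\sqrt{Q_\mu Q_{\mu'}}\le S:=r^r\big(1+re^{-nb/C}\big)^n .$$
By Markov's inequality, $W\le4n^4S^2Q_\mu$ except with probability $1/(2n^2)$. So this bound and (5.3) hold together with probability at least $1/(2n^2)$. Substitution in (5.2) gives
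$$\log R_n(k,\ell)\ge-\Psi_n(s)-C\log n-2\log S.\qquad\square$$

### 5.1 Examples: strong signals in the three phases

**Example 5.2** *(Nested classes).* If $k$ divides $\ell$, then $\omega=1/\ell$ and $h=\log\ell$, so
$$\Psi_n(s)=\frac{n^2}2\Big(\frac1k-\frac1\ell\Big)g(s)-n(1-s)\log\frac\ell k .$$
Under (3.1) we have $ng(s)\to2\lambda s(1-s)$. Theorems 3.1 and 5.1 together give, for large $\lambda$,
$$\mathcal E_1(\lambda)=\frac{(\lambda-2\log2)^2}{8\lambda}+O(e^{-\lambda/C}).$$
As $\lambda\to\infty$, posterior odds thus double the exponent of the edge count. □

**Example 5.3** *(Dense phase).* For fixed $p\ne1/2$ and $q=1-p$, the function $g$ is symmetric about $1/2$, and
$$\log R_n(k,\ell)=-\frac{n^2b}2\Big(\frac1k+\frac1\ell-2\omega\Big)+n\Big(h-\frac12\log(k\ell)\Big)+O(\log n).$$
For $(k,\ell)=(2,3)$, the rows of every vertex of $\mathcal T$ are permutations of $(1/3,1/6,0)$, so $\omega=5/18$. Hence $\log R_n(2,3)\sim-5n^2b/36$, while $\log R_n(2,4)\sim-n^2b/8$.

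Take $\mathcal L=\{2,3,4\}$ and two true classes. The expected posterior mass on three classes is at most $R_n(2,3)$. By Proposition 2.1, almost all of the expected misplaced mass therefore lies on four classes. □

**Example 5.4** *(Chernoff–Hellinger and Kesten–Stigum phases).* If $p=c\nu_n/n$ and $q=d\nu_n/n$, with $\nu_n=\log n$ or $\nu_n=1$, then
$$n^2g(s)=n\nu_n\big((1-s)c+sd-c^{1-s}d^s\big)+O(\nu_n^2).$$
In the first case, Theorem 5.1 identifies the terms of order $n\log n$ and $n$. In the second, for bounded $|\log(c/d)|$, it determines the exponent up to an error that is exponentially small in $(\sqrt c-\sqrt d)^2$. □

## A. Conventions and cited results

We write $Pf$ for the expectation of $f$ under $P$, and identify laws of graphs with their mass functions. The constant $C$ does not depend on $n$ and may change from line to line.

**The Parisi formula.** For a non-decreasing step function $\alpha:[0,\lambda]\to[0,1]$, let $\Phi$ solve
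$$\Phi_t+\tfrac12(\Phi_{xx}+\alpha(t)\Phi_x^2)=0,\qquad\Phi(\lambda,x)=\log\cosh x,$$
and put
$$\mathcal P(\alpha)=\Phi(0,0)-\frac1{2\lambda}\int_0^\lambda t\alpha(t)\,dt .$$
This is the usual Parisi functional, with time multiplied by $\lambda$. We use three facts.

- **(P1)** For $0<s<1$, $\lim_n(sn)^{-1}\log EZ_n^s=\inf\{\mathcal P(\alpha):\alpha\ge s\}$ (Talagrand 2007).
- **(P2)** The functional $\mathcal P$ is convex (Auffinger and Chen 2015).
- **(P3)** Let $\Phi$ belong to $\alpha_0$, and let $dY_t=\alpha_0(t)\Phi_x(t,Y_t)\,dt+dB_t$, where $Y_0=0$ and $B$ is a Brownian motion. Put $\Gamma(t)=E\Phi_x(t,Y_t)^2$. The derivative of $\mathcal P$ at $\alpha_0$ in the direction $\alpha-\alpha_0$ is
$$\frac12\int_0^\lambda(\alpha(t)-\alpha_0(t))\Big(\Gamma(t)-\frac t\lambda\Big)dt,$$
and $\Gamma'(t)=E\Phi_{xx}(t,Y_t)^2$ (Chen 2017; Jagannath and Tobasco 2017).

**Weak recovery.** In the notation of Section 4, let $S_j^a$ be the law $M_j$ with edge probabilities $ac/(m_jn)$ and $ad/(m_jn)$. Its limiting average degree is $a$, and $S_1^a=G(n,a/n)$. Let $\hat S_j^a$ be the same model with independent uniform labels.

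For $j\ge2$, the weak recovery threshold $T_j$ of $\hat S_j^a$ is positive and finite (Banks et al. 2016). Mossel, Sly and Sohn (2024, Theorems 1.1 and 2.10) prove the following.

- **(W1)** For $a<T_j$, the laws $\hat S_j^a$ and $S_1^a$ are mutually contiguous.
- **(W2)** For $a>T_j$, along a subsequence, some test between them has exponentially small errors. In particular, $\limsup_nn^{-1}\mathrm{KL}(\hat S_j^a\|S_1^a)>0$.
- **(W3)** Weak recovery is impossible if and only if the empirical joint distribution of two independent posterior draws converges in mean to the uniform distribution on $\{1,\dots,j\}^2$.

The expected squared Euclidean distance in (W3) equals $\operatorname{Var}\big(P(\theta_1=\theta_2\mid X)\big)+O(1/n)$. So the condition in (W3) holds exactly when the laws of $X$ given $\theta_1=\theta_2$ and given $\theta_1\ne\theta_2$ are at total variation distance $o(1)$.

## B. Fractional moments of the likelihood ratio

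### B.1 Proof of Theorem 3.2

As in Jagannath and Tobasco (2017), we verify the first-order condition at a replica symmetric candidate. The new ingredient is Lemma D.1.

The case $s=1$ is immediate, because $f(1,\cdot)=0$. Let $s<1$. For $y\in[0,1]$, put $\tau=\lambda y$, and let $\alpha_0=s$ on $[0,\tau)$ and $\alpha_0=1$ on $[\tau,\lambda]$. With $w(t,x)=E\cosh^s(x+\sqrt t\,G)$, the corresponding solution is
$$\Phi(t,x)=\begin{cases}s^{-1}\log w(\tau-t,x)+(\lambda-\tau)/2,&t\le\tau,\\ \log\cosh x+(\lambda-t)/2,&t\ge\tau.\end{cases}$$
Hence $s\mathcal P(\alpha_0)-\lambda s/4=f(s,y)$, and (P1) gives $\varphi(s)\le\min_yf(s,y)$.

Every $\alpha\ge s$ satisfies $\alpha\ge\alpha_0$ before $\tau$ and $\alpha\le\alpha_0$ after $\tau$. By (P2) and (P3), it therefore suffices to find $y$ for which
$$\Gamma(t)\ge t/\lambda\ \text{ on }[0,\tau],\qquad\Gamma(t)\le t/\lambda\ \text{ on }[\tau,\lambda].\tag{B.1}$$

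If $\lambda\le1$, take $y=0$. Then $\Gamma(0)=0$ and $\Gamma'(t)=E\operatorname{sech}^4Y_t\le1/\lambda$. So (B.1) holds, and $\varphi(s)=0$ for all $s\in(0,1)$.

Now let $\lambda>1$ and $s\ge1/2$. Up to time $\tau$, the process $Y$ is a Doob transform of Brownian motion. For $0<t\le\tau$, the density of $Y_t$ is thus proportional to
$$w(\tau-t,x)\,e^{-x^2/(2t)}.\tag{B.2}$$
The heat equation for $w$ gives
$$\partial_yf(s,y)=\frac{\lambda s(1-s)}2\big(y-E\tanh^2Y_\tau\big).$$
This is positive at $y=1$. It is negative for small $y>0$, because $E\tanh^2Y_\tau\sim\lambda y$. So $f(s,\cdot)$ has a negative minimum at some $y\in(0,1)$. We fix this $y$, for which $\Gamma(\tau)=y=\tau/\lambda$.

*The interval $(0,\tau]$.* Let $v(x)=\partial_x\log w(\tau-t,x)=s\Phi_x(t,x)$. Integration by parts against (B.2) gives
$$E[Y_t\chi(Y_t)]=tE[(\chi'+v\chi)(Y_t)]$$
for smooth bounded $\chi$ with bounded derivative. Take $\chi(x)=v(x)^2/x$. With all functions evaluated at $x=Y_t$,
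$$Ev^2=tE\Big[v'^2-\Big(\frac vx-v'\Big)^2+\frac{v^3}x\Big]\ge tEv'^2,$$
where the inequality is Lemma D.1. That is, $\Gamma(t)\ge t\Gamma'(t)$, so $\Gamma(t)/t$ is non-increasing. This proves the first half of (B.1). It also shows that $\Gamma'(\tau)\le1/\lambda$.

*The interval $[\tau,\lambda]$.* Since $\Gamma'$ is continuous, it suffices to show that $\Gamma$ is concave here. We have $\Gamma'(t)=E\operatorname{sech}^4Y_t$, and $Y$ has drift $\tanh Y_t$. By Itô's formula,
$$\Gamma''(t)=E\big[4\operatorname{sech}^4Y_t-6\operatorname{sech}^6Y_t\big].$$
The density of $Y_t$ is $\cosh(x)u_t(x)$, where $u_t$ is proportional to the convolution of $\cosh^{s-1}(x)e^{-x^2/(2\tau)}$ with the $N(0,t-\tau)$ density. The function $u_t$ is even and log-concave, hence non-increasing in $|x|$.

Let $x_0>0$ satisfy $\operatorname{sech}^2x_0=2/3$. The function $4\operatorname{sech}^3x-6\operatorname{sech}^5x$ is negative for $|x|<x_0$ and positive for $|x|>x_0$. Therefore
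$$\Gamma''(t)\le u_t(x_0)\int_{\mathbb R}(4\operatorname{sech}^3x-6\operatorname{sech}^5x)\,dx=u_t(x_0)\Big(2\pi-\frac{9\pi}4\Big)<0.\qquad\square$$

### B.2 Proof of Proposition 3.3

We use Lindeberg's replacement method, which is standard for free energies (Carmona and Hu 2006; Deshpande et al. 2017), in a multiplicative form.

*The likelihood ratio.* Let $r$ be the edge probability of $N_\kappa$, and put
$$\xi_{ij}=\frac{X_{ij}-r}{\sqrt{r(1-r)}},\qquad\varepsilon_n=\frac1{\sqrt{nr(1-r)}}.$$
By (3.1), $r(1-r)\sim p(1-p)$ and $\varepsilon_n\to0$.

For $u\in\{p,q\}$, the likelihood ratio of one pair is $1+a_u\xi_{ij}$, where $a_u=(u-r)/\sqrt{r(1-r)}$. We have $|a_u\xi_{ij}|\le C\varepsilon_n$. Since $\xi_{ij}$ takes only two values, the logarithm of the ratio is affine in $\xi_{ij}$. Its slope and intercept are
$$E[\xi_{ij}\log(1+a_u\xi_{ij})]=a_u(1+O(\varepsilon_n)),\qquad E\log(1+a_u\xi_{ij})=-\tfrac12a_u^2(1+O(\varepsilon_n)).$$
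Let $\operatorname{av}_\sigma$ denote the average over $\sigma\in\{\pm1\}^n$ with $\sum_i\sigma_i=0$. It follows that
$$\frac{M_2}{N_\kappa}=e^{-n(1+\kappa)\lambda/4+o(n)}V(\xi),\qquad V(\xi)=\operatorname{av}_\sigma\exp\Big(\frac1{\sqrt n}\sum_{i<j}(\gamma_n+\beta_n\sigma_i\sigma_j)\xi_{ij}\Big).$$
Here $\beta_n^2\to\lambda$, $\gamma_n^2\to\kappa\lambda$, and the $o(n)$ term is deterministic.

*Gaussian replacement.* Consider $U=V^s$ as a function of one coordinate $x$, with the others fixed. Then
$$|U'''(x)|\le Cn^{-3/2}U(x),\qquad|\log U(x)-\log U(0)|\le C|x|/\sqrt n .$$
Also $|\xi_{ij}|\le\sqrt n\,\varepsilon_n$, and hence $E|\xi_{ij}|^3\le\sqrt n\,\varepsilon_n$. By Taylor's theorem, replacing one $\xi_{ij}$ by $g_{ij}$ multiplies $EV^s$ by $1+O(\varepsilon_n/n)$. Replacing all of them gives $EV(\xi)^s=e^{o(n)}EV(g)^s$.

Let $V_0$ be $V(g)$ with $\gamma_n$ set to zero. The average of the $g_{ij}$ is independent of the deviations from that average, and $\sum_{i<j}\sigma_i\sigma_j=-n/2$ for every balanced $\sigma$. Integrating out the average gives
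$$EV(g)^s=e^{ns^2\gamma_n^2/4+O(1)}EV_0^s .$$

*Removing the balance constraint.* Let $Z_n'$ be $Z_n$ with $\beta_n$ in place of $\sqrt\lambda$. Clearly $V_0\le(n+1)Z_n'$.

Conversely, every $\sigma$ becomes balanced when its first $i$ signs are flipped, for some $0\le i\le n$; this is the balancing device of Knuth (1986). By the sign symmetry of the $g_{ij}$, the variable $Z_n'$ is therefore at most a sum of $n+1$ variables distributed as $V_0$. So $E(Z_n')^s\le(n+1)EV_0^s$.

Finally, raising $\lambda$ by $\varepsilon$ amounts to adding an independent Gaussian Hamiltonian. By Jensen's inequality, this multiplies $EZ_n^s$ by a factor between $1$ and $e^{n\varepsilon/4}$. Thus $E(Z_n')^s=e^{o(n)}EZ_n^s$.

Collecting the factors, the limit in the proposition is
$$-\frac{s(1+\kappa)\lambda}4+\frac{s^2\kappa\lambda}4+\varphi(s)+\frac{s\lambda}4=\psi(s).\qquad\square$$

## C. Sparse models with equal average degree

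Call a sequence of graph statistics $F$ *regular* if it is permutation invariant and adding one edge changes it by at most a constant independent of $n$. For sequences of laws, write $A\approx B$ if $AF-BF=o(n)$ for every regular $F$. This is an equivalence relation.

We use two elementary couplings. First, changing the edge probabilities by $O(\varepsilon/n)$ changes $O(\varepsilon n)$ edges in expectation. In particular, $\tilde M_j\approx S_j^m$. Second, independent uniform labels can be balanced by changing $O(\sqrt n)$ of them in expectation. So $\hat S_j^a$ and $S_j^a$ can be coupled to differ in $O(\sqrt n)$ edges in expectation.

**Lemma C.1.** *Let $A$ and $B$ be laws of the form $M_j$, possibly with different parameters, with $np$ and $nq$ between positive constants. Then $\log(A/B)$ is regular, and every regular $F$ satisfies*
$$\log Ae^{t(F-AF)}\le Cnt^2,\qquad|t|\le1.\tag{C.1}$$
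*Moreover, $A\approx B$ if and only if $\mathrm{KL}(A\|B)=o(n)$.*

*Proof.* Adding an edge multiplies each $P_\theta(x)$, and hence any mixture, by a factor of exact order $1/n$. So $\log(A/B)$ is regular.

By invariance, (C.1) may be proved under a single $P_\theta$. Expose the vertex pairs $e$ one at a time. The martingale increments of $F$ are bounded predictable multiples of $X_e-P_\theta X_e$. Each has conditional log-moment generating function at most $Ct^2/n$, which gives (C.1).

If $A\approx B$, then $A\log(A/B)=B\log(A/B)+o(n)\le o(n)$. Conversely, the variational formula for the divergence and (C.1) for $B$ give
$$t(AF-BF)\le\mathrm{KL}(A\|B)+Cnt^2 .$$
Divide by $n$, let $n\to\infty$, and then let $t\to0$ from either side. □

**Lemma C.2.** *If $2\le k<\ell$, then $T_\ell\ge T_k\,\ell m_\ell/(km_k)>T_k$.*

*Proof.* The second inequality holds because $jm_j=c+(j-1)d$.

Let $a<T_k\ell m_\ell/(km_k)$, and draw $(\theta,X)$ from $\hat S_\ell^a$. Choose uniformly a set of $k$ labels that contains $\theta_1$ and $\theta_2$. Reveal this set, the set $U$ of vertices with these labels, and the labels of all other vertices.

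The revealed data and the edges not inside $U$ have the same joint law given $\theta_1=\theta_2$ as given $\theta_1\ne\theta_2$. Conditionally on them, the graph on $U$ is a $k$-class model with independent uniform labels, conditioned on the corresponding event.

Since $|U|/n\to k/\ell$ in probability, its average degree parameter tends to $akm_k/(\ell m_\ell)<T_k$. With probability tending to one, it can thus be obtained by independent edge deletion from $\hat S_k^{a'}$ on $U$, for a fixed $a'<T_k$.

By (W3) for $k$ classes, the two conditional laws of $X$ are at total variation distance $o(1)$. By (W3) for $\ell$ classes, $a\le T_\ell$. □

**Lemma C.3.** *With $T$ as in Theorem 4.1, $S_k^m\approx S_\ell^m$ if and only if $m\le T$.*

*Proof.* We first show that, for $j\ge2$,
$$S_j^a\approx S_1^a\iff a\le T_j.\tag{C.2}$$

Let $a<T_j$ and let $F$ be regular. By (C.1), $(F-S_1^aF)/n\to0$ in probability under $S_1^a$. By (W1) the same holds under $\hat S_j^a$, and by coupling it holds under $S_j^a$. Applying (C.1) under $S_j^a$ gives $S_j^aF-S_1^aF=o(n)$. The first coupling extends this to $a=T_j$.

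Let $a>T_j$. The statistic $F=\log(\hat S_j^a/S_1^a)$ is regular and satisfies $S_1^aF\le0$. By (W2), $\hat S_j^aF\ge\varepsilon n$ along a subsequence.

These values of $n$ need not satisfy our divisibility condition, so let $n'$ be the next value that does. Averaging $F$ over the induced subgraphs on $n$ vertices defines a regular statistic on $n'$ vertices. Its two expectations differ from the original ones by $O(1)$. Together with the second coupling, this gives $S_j^a\not\approx S_1^a$ and proves (C.2).

For $k=1$, the lemma is (C.2). Let $k\ge2$. If $m\le T_k$, then $S_k^m\approx S_1^m\approx S_\ell^m$ by (C.2) and Lemma C.2.

If $m>T_k$, choose $a$ with $T_k<a<\min\{m,T_\ell\}$, and suppose that $S_k^m\approx S_\ell^m$. Retaining each edge with probability $a/m$ does not increase the divergence, so Lemma C.1 gives $S_k^a\approx S_\ell^a$. Since $S_\ell^a\approx S_1^a$, this contradicts (C.2) for $j=k$. □

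## D. Auxiliary lemmas

**Lemma D.1.** *Let $s\in[1/2,1]$, $w(t,x)=E\cosh^s(x+\sqrt t\,G)$ and $v=\partial_x\log w$. Then, for all $t\ge0$ and $x\ne0$,*
$$\Big(\frac vx-v_x\Big)^2\le\frac{v^3}x .$$

*Proof.* The function $v$ is smooth, odd in $x$ and bounded by $s$. Also $v_x>0$, because $w$ is a mixture of functions whose logarithms have positive second derivative. So $A=\sqrt{x/v}$ extends to a smooth, positive, even function of $x$. Put $P=A_x$. For $x>0$,
$$P=\frac{1-xv_x/v}{2\sqrt{xv}},\qquad4P^2=\frac{(v/x-v_x)^2}{v^3/x}.$$
It suffices to show that $0\le P<1/2$ on $[0,t_0]\times[0,\infty)$, for every $t_0$.

*Boundary values.* By evenness, $P(t,0)=0$. A shift of the Gaussian variable gives
$$w(t,x)=2^{-s}e^{sx+s^2t/2}\,E\big(1+e^{-2(x+st+\sqrt tG)}\big)^s .$$
Hence $v=s+O(e^{-2x})$ and $v_x=O(e^{-2x})$ as $x\to\infty$, uniformly for $t\le t_0$. So $P\to0$ uniformly as $x\to\infty$, and both $P$ and $1/A$ are bounded.

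*Initial values.* At $t=0$ we have $v=s\tanh x$. Since $\tanh x\le x\le\sinh x\cosh x$,
$$0\le1-\frac{xv_x}v=1-\frac x{\sinh x\cosh x}\le\tanh^2x .$$
Thus $P\ge0$ and $4P^2\le2\tanh^3(x)/x$.

The last ratio is less than one. Indeed, $\operatorname{artanh}u-2u^3$ vanishes at $0$ and increases at first. Its only local minimum in $(0,1)$ is at $u^2=(3+\sqrt3)/6$, where $\operatorname{artanh}u>1.412$ and $2u^3<1.401$.

*Evolution.* The heat equation gives $v_t=\frac12v_{xx}+vv_x$. Substituting $v=x/A^2$ yields
$$A_t=\frac12A_{xx}-\frac{3A_x^2+1}{2A}+\Big(\frac1x+\frac x{A^2}\Big)A_x .$$
Differentiating in $x$, and writing $\rho=x/A$, we obtain
$$P_t=\frac12P_{xx}+\Big(\frac1x+\frac x{A^2}-\frac{3P}A\Big)P_x+\zeta P,\qquad\zeta=\frac{\frac32(1+P^2)\rho^2-2P\rho^3-1}{x^2}.$$
The coefficient $\zeta=\frac32(1+P^2)A^{-2}-2Pv/A-x^{-2}$ is bounded above. Take $C>\sup\zeta$.

A negative minimum of $e^{-Ct}P$ would be attained at some $t>0$ and $x>0$, with non-positive time derivative. There $P_x=0$ and $P_{xx}\ge0$, so the equation makes that derivative strictly positive. Hence $P\ge0$.

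Suppose that $P$ reaches $1/2$, and consider the first time it does so. At the point of contact we have $x>0$, $P_t\ge0$, $P_x=0$ and $P_{xx}\le0$. The equation then forces $\zeta\ge0$. But at $P=1/2$,
$$x^2\zeta=\frac{15}8\rho^2-\rho^3-1\le-\frac3{128},$$
since the maximum over $\rho\ge0$ is attained at $\rho=5/4$. This contradiction completes the proof. □

**Lemma D.2.** *Let $\tau>0$, and let $Y$ have density proportional to $\cosh^{1/2}(x)e^{-x^2/(2\tau)}$. Then $E\log\cosh Y<\tau/2$.*

*Proof.* Write $L=\log\cosh x$, $u=\tanh x$ and $\chi=L/x$. Integration by parts gives
$$EL(Y)=\tau E[(\chi'+u\chi/2)(Y)].$$
By symmetry it suffices to show that $\chi'+u\chi/2<1/2$ for $x>0$. This is equivalent to
$$B(x):=x^2+2L-2xu-xuL>0 .$$
We have $B(0)=0$ and $B'=(u+x\operatorname{sech}^2x)D$, where
$$D(x)=\frac{x\sinh^2x}{x+\sinh x\cosh x}-L .$$
Moreover $D(0)=0$, and
$$D'(x)=\frac{xu\,\big(x\cosh2x-\frac12\sinh2x\big)}{(x+\sinh x\cosh x)^2}>0,$$
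because $\tanh2x<2x$. So $D>0$, and hence $B>0$. □
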